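# The Exact Bandwidth Exponent of Smooth Strongly Convex Distributed Optimization with Coupling Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resource allocation problems with coupled constraints can be solved at a linear rate from compressed messages. This paper determines how small the contraction factor can be when each link carries $B$ bits per round. For smooth strongly convex costs, a fixed strongly connected network and fixed, publicly known coupling matrices, the best worst-case factor is of order $B^{-1/\Lambda}$ as $B$ grows. Here $\Lambda$ is the value of a linear program in the network distances and the linking numbers of the coupling matrices. The lower bound holds for the expected error of every randomized algorithm. A deterministic algorithm with unrestricted local computation attains it by staggering the agents' scaling factors. Examples show that $\Lambda$ can be fractional, and that it can be arbitrarily large on complete networks in which any two agents are linked through a single scalar.

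## 1. Introduction

In production planning, task allocation and economic dispatch, agents with private costs share resources over links of limited bandwidth. Each agent usually touches only some of the resources, so its coupling matrix need not have full rank. Duan et al. (2025) treat this setting with difference compression and a dynamic scaling factor, and report linear convergence for three classes of compressors. Their contraction factors stay above a constant that does not depend on the resolution of the compressor. It is natural to ask how much faster any algorithm could be with the same links and coupling matrices.

Existing lower bounds give partial answers. Tsitsiklis and Luo (1987) and Korhonen and Alistarh (2021) show that accuracy $\varepsilon$ costs order $\log(1/\varepsilon)$ bits per coordinate. This still allows a contraction factor exponentially small in $B$. Lin et al. (2022) obtain sharper rates within classes of quantized gradient methods. For coupled constraints, Yarmoshik et al. (2024, 2026) and Obzherin et al. (2026) prove lower bounds in terms of condition numbers. These concern linear-span methods on specially constructed networks and matrices.

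The closest results concern rounds of interaction. Brânzei and Nisan (2019) show that two parties need $\Omega(\log(1/\varepsilon)/\log B)$ rounds to locate the crossing of two monotone sequences of length $1/\varepsilon$, for $\log(1/\varepsilon)\le B\le 1/\varepsilon$. This is a discrete form of allocating one resource between two agents. Related tradeoffs are known for selection (Kuhn et al., 2007) and planar linear programming (Assadi et al., 2019). None of them describes how several coupling matrices interact with a network.

This work answers the question for each fixed network and coupling, up to a factor independent of $B$. Its contributions are the following; see also Table 1.

1. We define a number $\Lambda$ by a linear program. We prove that no randomized $B$-bit algorithm contracts the worst-case expected error, over smooth strongly convex costs, faster than $cB^{-1/\Lambda}$ per round. The network may be directed, and the individual matrices may have any ranks.
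2. For large $B$, we give a deterministic algorithm with factor $CB^{-1/\Lambda}$. It uses public coupling matrices and unrestricted local computation.
3. We evaluate or bound $\Lambda$ in three families. It can exceed by any factor the bound obtained from pairs of agents.

**Table 1.** Comparison with existing lower bounds.

| References | Algorithms | Setting | Bound |
|---|---|---|---|
| Tsitsiklis and Luo; Korhonen and Alistarh | finite-bit | shared variable | total bits |
| Yarmoshik et al.; Obzherin et al. | linear-span | constructed couplings | rounds, via condition numbers |
| Brânzei and Nisan | finite-bit | two parties, scalar | $\Omega(\log(1/\varepsilon)/\log B)$ rounds |
| **This paper** | finite-bit | each fixed network and coupling | $\frac{\Lambda\ln(1/\varepsilon)}{\ln B+O(1)}+O(1)$ rounds for large $B$, attained |

Section 2 states the model, and Section 3 defines $\Lambda$ and the algorithm. Section 4 contains the theorems, Section 5 the examples and Section 6 the conclusion. The longer proofs are in the appendices.

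*Notations:* We write $\mathbf z=(z_1,\dots,z_m)$, and a subscript $S$ selects the blocks of the agents in $S$. The norm $\|\cdot\|$ is Euclidean or spectral. Constants $c,C,k_0$ and the $O(\cdot)$ notation depend only on the network, the coupling matrices and the curvature bounds $l,L$. They may change from line to line.

## 2. Problem Formulation and Preliminaries

### 2.1 Distributed Optimization

The agents $\mathcal V=\{1,\dots,m\}$ solve
$$\min_{\mathbf z\in\mathbb R^{md}}\ \sum_{i=1}^m f_i(z_i)\quad\text{s.t.}\quad\sum_{i=1}^mA_iz_i=\sum_{i=1}^mb_i,\tag{1}$$
where $A_i\in\mathbb R^{n\times d}$. Fix $0<l<L$, and let $\mathcal F$ be the class of $l$-strongly convex functions on $\mathbb R^d$ with $L$-Lipschitz gradient.

**Assumption 1.** For all $i$, we have $f_i\in\mathcal F$, $\|\nabla f_i(0)\|\le1$ and $\|b_i\|\le1$.

For $S\subseteq\mathcal V$, let $U_S=\sum_{j\in S}\operatorname{range}A_j$ and
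$$\lambda(S)=\dim(U_S\cap U_{\mathcal V\setminus S}).$$

**Assumption 2.** The matrix $A=[A_1,\dots,A_m]$ has full row rank, and $\lambda(\{i\})\ge1$ for some $i$.

**Remark 1.** Problem (1) then has a unique solution $\mathbf z^*$. The norm bounds only fix a scale, and the condition on $\lambda$ only excludes constraints that split into local ones. Since $\lambda(S)=\dim U_S+\dim U_{\mathcal V\setminus S}-n$, the function $\lambda$ is symmetric and submodular.

For $T\subseteq\mathcal V\setminus\{i\}$, define the *linking number*
$$\kappa_i(T)=\min\{\lambda(S):\ i\in S\subseteq\mathcal V\setminus T\}.$$
It is the dimension of the narrowest interface separating $i$ from $T$.

### 2.2 Basics of Graph Theory

**Assumption 3.** The communication network is a strongly connected digraph on $\mathcal V$.

Let $\tau_{ji}$ be the length of a shortest path from $j$ to $i$, and let $D=\max\tau_{ji}$. An undirected edge counts as two arcs.

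### 2.3 Compression Model

The network, $A$, $l$ and $L$ are public. Only agent $i$ knows $f_i$ and $b_i$. In each round $k=1,2,\dots$ of a *$B$-bit algorithm*, every agent sends a $B$-bit string on each outgoing arc, receives its incoming strings, and outputs $z_{i,k}$. Strings and outputs may be arbitrary functions of the agent's data, the strings received so far and a shared random seed.

The model covers every compressor, biased or unbiased, whose output is encoded in $B$ bits. It does not cover messages that contain exact real numbers.

## 3. Communication-efficient Distributed Algorithm Design

### 3.1 Staggered Scaling Factors

Give agent $i$ an offset $u_i\in\mathbb R$ and the scaling factor $r_{i,k}=\rho^{k+u_i}$, where $0<\rho\le1/2$. In round $k$ it will describe its gradient to accuracy $r_{i,k}$. Its latest description of agent $j$ has accuracy $r_{j,k-\tau_{ji}}=r_{i,k}\rho^{-\ell_{ij}}$, where
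$$\ell_{ij}=u_i-u_j+\tau_{ji}$$
is called the *lag*. Define
$$\Phi_i(u)=\int_0^\infty\kappa_i\big(\{j\ne i:\ell_{ij}>y\}\big)\,dy,\qquad\Lambda=\min_{u\in\mathbb R^m}\max_i\Phi_i(u).\tag{2}$$
Informally, agent $i$ faces $\rho^{-\Phi_i(u)}$ possible locations of $z_i^*$, and spends a constant number of bits on each.

### 3.2 Algorithm Development

For costs $g_j\in\mathcal F$, tilts $e_j\in\mathbb R^d$ and a load $b\in\mathbb R^n$, write
$$\mathbf z(g,e,b)=\arg\min\Big\{\sum_j\big(g_j(z_j)+\langle e_j,z_j\rangle\big):A\mathbf z=b\Big\}.$$
Let $u$ attain (2), shifted so that $\max_iu_i=-D$. Let $K$ be a constant, fixed in Appendix C.

Each agent issues one packet per round, and packets are relayed along shortest-path trees. When composing its packet of round $k$, agent $i$ therefore holds the packets of $j$ up to round $k-\tau_{ji}$. The packets of $j$ up to round $k$ determine a surrogate $\hat f_{j,k}\in\mathcal F$ and a load estimate $\hat b_{j,k}$. For $k\le0$, set $\hat f_{j,k}=\frac l2\|\cdot\|^2$ and $\hat b_{j,k}=0$.

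In round $k$, agent $i$ performs three steps.

1. It sets $g_i=f_i$, $g_j=\hat f_{j,k-\tau_{ji}}$ for $j\ne i$, and $\hat b=\sum_j\hat b_{j,k-D}$. Its output is $z_{i,k}=z_i(g,0,\hat b)$.
2. It forms the candidate set
$$Z_{i,k}=\{z_i(g,e,\hat b):\ e_i=0,\ \|e_j\|\le Kr_{j,k-\tau_{ji}}\text{ for }j\ne i\}.$$
Its packet lists the dyadic cubes of $\mathbb R^{2d}$, of side in $(r_{i,k}/2,r_{i,k}]$, that meet
$$\Gamma_{i,k}=\{(z,\nabla f_i(z)):z\in Z_{i,k}\}.$$
3. It appends the difference $b_i-\hat b_{i,k-1}$, rounded to a grid of mesh $\rho^k/\sqrt n$. Adding this to $\hat b_{i,k-1}$ gives $\hat b_{i,k}$, so that $\|\hat b_{i,k}-b_i\|\le\rho^k$.

The surrogate $\hat f_{i,k}$ is any member of $\mathcal F$, chosen by a fixed rule, whose gradient graph meets every listed cube. One exists, since $f_i$ qualifies.

## 4. Convergence Analysis

Three lemmas prepare the theorems. Lemma 1 identifies $\kappa_i(T)$ with the number of directions in which the agents in $T$ can move $z_i^*$. Lemma 2 extracts an optimality certificate from (2). Lemma 3 bounds the size of the candidate sets. Assumptions 2 and 3 hold throughout.

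**Lemma 1.** There are symmetric matrices $lI\prec H_j\prec LI$ such that, with $H=\operatorname{blkdiag}(H_1,\dots,H_m)$, the $d\times d$ blocks of
$$M=H^{-1}-H^{-1}A^\top(AH^{-1}A^\top)^{-1}AH^{-1}$$
satisfy $\operatorname{rank}[M_{ij}]_{j\in T}=\kappa_i(T)$ for all $i$ and all $T\not\ni i$.

*Proof.* See Appendix A. ∎

This is a block form of the linking theorem of Tutte (1965). Note that $M\succeq0$, and that $-Me$ minimizes $\frac12\mathbf z^\top H\mathbf z+\langle e,\mathbf z\rangle$ on $\ker A$. We assign the lag $\ell_{ij}$ to each column of $M_{ij}$, $j\ne i$.

**Lemma 2.** Problem (2) is a linear program with an optimal solution, and
$$\Lambda\ \ge\ \max_{i\ne j}\ \kappa_i(\{j\})\,\frac{\tau_{ij}+\tau_{ji}}2\ \ge\ 1.\tag{3}$$
Moreover, there are a minimizer $u$ and a nonempty set $\mathcal I\subseteq\mathcal V$ with the following property. Each $i\in\mathcal I$ has a linearly independent set $\mathcal B_i$ of columns of $[M_{ij}]_{j\in\mathcal I\setminus\{i\}}$ whose lags are positive and sum to $\Lambda$.

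*Proof.* By Lemma 1, the integrand in (2) is the rank of the columns with lag above $y$. Selecting columns greedily, by decreasing lag, shows that $\Phi_i(u)$ is the largest total lag of an independent set of columns of $[M_{ij}]_{j\ne i}$. Thus $\Phi_i$ is a nonnegative maximum of finitely many affine functions, and (2) is a solvable linear program.

The first inequality in (3) follows from $\Phi_i+\Phi_j\ge\kappa_i(\{j\})(\ell_{ij}+\ell_{ji})$. For the second, some $i$ has $\kappa_i(\mathcal V\setminus\{i\})=\lambda(\{i\})\ge1$, so some off-diagonal block $M_{ij}$ is nonzero.

Choose a minimizer for which $\mathcal I=\{i:\Phi_i(u)=\Lambda\}$ has the fewest elements. Obtain $u'$ by raising all offsets outside $\mathcal I$ slightly. Then $\Phi_j(u')<\Lambda$ outside $\mathcal I$, and $\Phi_i(u')\le\Lambda$ on $\mathcal I$. By the choice of $u$, equality holds for all $i\in\mathcal I$.

Let $\mathcal B_i$ attain $\Phi_i(u')$ using only positive lags. It has no column from an agent outside $\mathcal I$, since its total lag at $u$ would then exceed $\Lambda$. Hence its lags at $u$ and $u'$ agree. ∎

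**Lemma 3.** Let $g_1,\dots,g_m\in\mathcal F$.

(a) If $\mathbf z=\mathbf z(g,e,b)$ and $\mathbf z'=\mathbf z(g,e',b')$, then for every $S\subseteq\mathcal V$,
$$\|z_S-z'_S\|\le C\big(\|e_S-e'_S\|+\|A_S(z_S-z'_S)\|\big).$$

(b) Fix $i$, $b$ and numbers $\delta_j>0$ for $j\ne i$. For $s>0$, define
$$\mathcal N(s)=\exp\int_s^\infty\kappa_i(\{j\ne i:\delta_j>y\})\,\frac{dy}y.$$
Then $\{z_i(g,e,b):e_i=0,\ \|e_j\|\le K\delta_j\}$ is a union of at most $C\mathcal N(s)$ sets of diameter at most $Cs$. Here $C$ may also depend on $K$.

*Proof.* See Appendix B. ∎

The first theorem gives the rate of the algorithm.

**Theorem 1.** Under Assumptions 1–3, there is a constant $C_0$ such that, whenever $\rho=(C_0/B)^{1/\Lambda}\le1/2$, the algorithm of Section 3.2 is a deterministic $B$-bit algorithm and
$$\|\mathbf z_k-\mathbf z^*\|\le C\rho^{\,k-k_0}\qquad\text{for all }k\ge1.$$

*Proof.* See Appendix C. ∎

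The main result is that this order cannot be improved for any network or coupling.

**Theorem 2.** Under Assumptions 2 and 3, there are constants $c>0$ and $k_0$ with the following property. For all $B,k\ge1$ and every randomized $B$-bit algorithm, there is an instance satisfying Assumption 1, with all $b_i=0$, on which
$$\mathbb E\|\mathbf z_k-\mathbf z^*\|\ge\big(cB^{-1/\Lambda}\big)^{k+k_0}.$$

*Proof.* See Appendix D. ∎

Taking logarithms in both theorems gives the round complexity. For $B$ above a constant and $0<\varepsilon<1$, the least number of rounds that guarantees expected error $\varepsilon$ is
$$\frac{\Lambda\ln(1/\varepsilon)}{\ln B+O(1)}+O(1).$$
Theorem 2 applies in particular to any $B$-bit implementation of the algorithm of Duan et al. (2025), and to any $B$-bit successor. A guarantee $\mathbb E\|\mathbf z_k-\mathbf z^*\|^2\le C'\theta^k$ that is uniform over Assumption 1 forces $\theta\ge c^2B^{-2/\Lambda}$.

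**Remark 2.** The constants are not uniform in the dimensions, the network or the conditioning. The hard instance is not quadratic and may depend on $k$. For randomized algorithms, Theorem 2 bounds the expected error and makes no claim about almost-sure rates.

## 5. Examples

**Case 1: uniform coupling.** Suppose that $\kappa_i(T)=r$ for all $i$ and all nonempty $T$. This holds with $r=n$ if every $A_i$ has full row rank. It holds with $r=1$, whatever $n$ is, if every $A_i$ has rank one and $\lambda(S)\ge1$ for all proper nonempty $S$.

Here $\Phi_i=r\max\{0,\max_{j\neq i}\ell_{ij}\}$. Let $\bar\tau$ be the largest mean of the distances $\tau$ along a cyclic sequence of distinct agents. Offsets cancel around a cycle, so $\Lambda\ge r\bar\tau$. The system $u_i-u_j\le\bar\tau-\tau_{ji}$ has no negative cycle and is therefore solvable. Hence $\Lambda=r\bar\tau$.

On an undirected network, $\Lambda=rD$. On a directed ring, $\Lambda=r(m-1)$, whereas the pair bound (3) gives $rm/2$.

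**Case 2: a hub.** On a complete network, let one agent have $A_1=I_n$, and let $n$ further agents each use a different single resource. Then $\kappa_1(T)=|T|$, and $\kappa_j(T)=1$ for $j\ne1$ and $T\neq\emptyset$. For any offsets,
$$\sum_i\Phi_i\ge\sum_{j\ne1}(\ell_{1j}+\ell_{j1})=2n.$$
The offsets $u_1=0$ and $u_j=(n-1)/(n+1)$ make every $\Phi_i$ equal to $2n/(n+1)$. Thus
$$\Lambda=\frac{2n}{n+1}.$$
With three agents, the optimal factor is of order $B^{-3/4}$. With one common scaling factor, $\max_i\Phi_i$ would be $n$, so staggering improves the algorithm's exponent by the factor $(n+1)/2$.

**Case 3: a hierarchy.** Keep the network complete, and let the agents be the vertices of a complete $p$-ary tree of height $h$. Each tree edge is one resource, and the nonzero columns of $A_i$ are the unit vectors of the edges at $i$. Then $\lambda(S)$ counts the tree edges leaving $S$, and the pair bound (3) equals $1$. Nevertheless,
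$$\frac{p(h+1)}{p+h}\le\Lambda\le h+1.$$

For the upper bound, let $u_i$ be the depth of $i$. Descendants of $i$ have nonpositive lag. All other agents have lag at most $h+1$ and are cut off from $i$ by one edge.

For the lower bound, take optimal offsets and walk from the root $i_0$ to a leaf $i_h$, always moving to a child with the largest offset. Then $p\,\ell_{i_ai_{a+1}}\le\Lambda$ for $a<h$, and $\ell_{i_hi_0}\le\Lambda$. These lags sum to $h+1$, so $h+1\le\Lambda(h/p+1)$.

Thus $\Lambda\to h+1$ as $p\to\infty$. The depth of the coupling acts like a network diameter, even though all agents are neighbors.

## 6. Conclusion

For smooth strongly convex costs and a fixed network with public coupling matrices, the optimal contraction factor of $B$-bit algorithms has order $B^{-1/\Lambda}$. One linear program gives both the exponent and scaling offsets that attain it. Two open questions are how the constants depend on dimension and conditioning, and whether the rate can be reached with inexpensive local computation.

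## References

- Assadi, S., Karpov, N., and Zhang, Q. (2019). Distributed and streaming linear programming in low dimensions. arXiv:1903.05617.
- Brânzei, S. and Nisan, N. (2019). Communication complexity of cake cutting. *ACM EC*. arXiv:1709.09876.
- Coretti, S., Dodis, Y., Guo, S., and Steinberger, J. (2018). Random oracles and non-uniformity. *EUROCRYPT*.
- Duan, Y., Yang, Z., Duan, X., and Zhu, S. (2025). A communication-efficient distributed optimization algorithm for problems with coupling constraints. arXiv:2512.02634.
- Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*.
- Göös, M., Pitassi, T., and Watson, T. (2017). Query-to-communication lifting for BPP. arXiv:1703.07666.
- Kolmogorov, A.N. and Tikhomirov, V.M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14.
- Korhonen, J.H. and Alistarh, D. (2021). Towards tight communication lower bounds for distributed optimisation. *NeurIPS*. arXiv:2010.08222.
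- Kuhn, F., Locher, T., and Wattenhofer, R. (2007). Tight bounds for distributed selection. *SPAA*.
- Lin, C.-Y., Kostina, V., and Hassibi, B. (2022). Differentially quantized gradient methods. *IEEE Trans. Inf. Theory*. arXiv:2002.02508.
- Lovász, L. (1989). Singular spaces of matrices and their application in combinatorics. *Bol. Soc. Brasil. Mat.*, 20.
- Mao, X., Yang, G., and Zhang, J. (2025). Gadgetless lifting beats round elimination: improved lower bounds for pointer chasing. *ITCS*.
- Obzherin, E., et al. (2026). Decentralized optimization with cross-coupled mixed affine constraints. arXiv:2609.33021.
- Tsitsiklis, J.N. and Luo, Z.-Q. (1987). Communication complexity of convex optimization. *J. Complexity*, 3.
- Tutte, W.T. (1965). Menger's theorem for matroids. *J. Res. Nat. Bur. Standards*, 69B.
- Yarmoshik, D., et al. (2024). Decentralized optimization with coupled constraints. arXiv:2407.02020.
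- Yarmoshik, D., et al. (2026). Decentralized optimization with mixed affine constraints. arXiv:2602.04479.

## Appendix A. Proof of Lemma 1

We use the matroid intersection theorem (Edmonds, 1970) in the following form. Let $(x_e)_{e\in E}$ and $(y_e)_{e\in E}$ be finite families of vectors. The largest size of a set of indices on which both are linearly independent is
$$\min_{Y\subseteq E}\big(\operatorname{rank}(x_e)_{e\in Y}+\operatorname{rank}(y_e)_{e\notin Y}\big).$$
Its use for generic ranks follows Lovász (1989).

Put $G_j=H_j^{-1}$ and $W=\sum_jA_jG_jA_j^\top$. For $j\ne i$ we have $M_{ij}=-G_iA_i^\top W^{-1}A_jG_j$. Let $P_i$ and $P_T$ be the orthogonal projectors onto $U_i^\perp$ and $U_T^\perp$. Then
$$\operatorname{rank}[M_{ij}]_{j\in T}=\dim U_T-\dim(U_T\cap WU_i^\perp),$$
$$\operatorname{rank}(P_TWP_i)=n-\dim U_i-\dim(U_T\cap WU_i^\perp).$$
It therefore suffices to make the rank of $P_TWP_i$ equal to
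$$\nu:=\kappa_i(T)+n-\dim U_i-\dim U_T=\min_{i\in S\subseteq\mathcal V\setminus T}\big(\dim P_iU_S+\dim P_TU_{\mathcal V\setminus S}\big).$$
Splitting $W$ into the terms in $S$ and those outside $S$ shows that this rank is at most $\nu$.

For the converse, take $v_1,\dots,v_{2d}\in\mathbb R^d$, any $d$ of which are independent. Let $E$ consist of the pairs $(j,a)$ with $j\notin T\cup\{i\}$ and $1\le a\le2d$. Put $x_{ja}=P_iA_jv_a$ and $y_{ja}=P_TA_jv_a$.

Given $Y\subseteq E$, let $S$ consist of $i$ and all agents with at least $d$ pairs in $Y$. The two ranks in Edmonds' formula are then at least $\dim P_iU_S$ and $\dim P_TU_{\mathcal V\setminus S}$. Hence there is a common independent set $E_0$ of size $\nu$. The choice $G_j=\sum_{a:(j,a)\in E_0}v_av_a^\top$ gives $P_TWP_i=\sum_{e\in E_0}y_ex_e^\top$, which has rank $\nu$.

So some $\nu\times\nu$ minor of $P_TWP_i$ is a nonzero polynomial in the entries of the symmetric matrices $G_j$. The product of these polynomials over all $(i,T)$ is nonzero at some point of the open set $L^{-1}I\prec G_j\prec l^{-1}I$. ∎

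## Appendix B. Proof of Lemma 3

(a) Put $x=z_S-z'_S$ and $y=\nabla g_S(z_S)-\nabla g_S(z'_S)$. Let $w$ be the projection of $x$ onto $(\ker A_S)^\perp$, so that $\|w\|\le C\|A_Sx\|$. By optimality, $y+e_S-e'_S$ is orthogonal to $x-w$. Therefore
$$l\|x\|^2\le\langle y,x\rangle=\langle y,w\rangle-\langle e_S-e'_S,x-w\rangle\le\big(L\|w\|+\|e_S-e'_S\|\big)\|x\|.$$

(b) List the other agents as $j_1,\dots,j_{m-1}$ by decreasing $\delta_j$. Put $T_a=\{j_1,\dots,j_a\}$, $\sigma_a=\max\{\delta_{j_a},s\}$ and $\sigma_m=s$. Then
$$\mathcal N(s)=\prod_{a<m}(\sigma_a/\sigma_{a+1})^{\kappa_i(T_a)}.$$

Sets $S_a$ attaining $\kappa_i(T_a)$ can be chosen nested. Indeed, if $S$ attains $\kappa_i(T_{a+1})$, then $S\cup S_a$ is admissible for $T_a$. Submodularity gives $\lambda(S\cap S_a)\le\lambda(S)$, so we may take $S_{a+1}=S\cap S_a$. Put $S_m=\{i\}$.

We partition the admissible tilts in stages, so that at stage $a$ the vector $z_{S_a}$ varies by at most $C\sigma_a$ on each class. By (a), one class suffices at stage 1.

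On a class of stage $a$, the vector $A_{S_a}z_{S_a}$ varies by at most $C\sigma_a$. It lies in the affine space $U_{S_a}\cap(b+U_{\mathcal V\setminus S_a})$, of dimension $\kappa_i(T_a)$. Split the class into at most $C(\sigma_a/\sigma_{a+1})^{\kappa_i(T_a)}$ parts on which this vector varies by at most $\sigma_{a+1}$. The tilts of agents in $S_a$ have norm at most $K\sigma_{a+1}$. By (a), $z_{S_a}$ varies by at most $C\sigma_{a+1}$ on each part, and hence so does $z_{S_{a+1}}$. Stage $m$ gives the claim. ∎

## Appendix C. Proof of Theorem 1

**Accuracy.** The tilts $e_j=-\nabla f_j(0)$ with zero load give the solution $0$. Hence $\|\mathbf z^*\|\le C$ by Lemma 3(a). We prove by induction on $k$ that
$$\|\nabla\hat f_{i,k}(z_i^*)-\nabla f_i(z_i^*)\|\le Kr_{i,k}.\tag{4}$$
For $k\le0$ we have $r_{i,k}\ge1$, so (4) holds for a large constant $K$.

Let $k\ge1$, $r=r_{i,k}$ and $b=\sum_jb_j$. By induction, the tilts $e_j=\nabla f_j(z_j^*)-\nabla g_j(z_j^*)$ are admissible in step 2. The optimality conditions give $\mathbf z(g,e,b)=\mathbf z^*$. Also $\|\hat b-b\|\le m\rho^{k-D}\le mr$. By Lemma 3(a), some $z\in Z_{i,k}$ satisfies $\|z-z_i^*\|\le C_1r$, where $C_1$ does not depend on $K$.

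The listed cube containing $(z,\nabla f_i(z))$ also contains a point $(z',\nabla\hat f_{i,k}(z'))$. So the left side of (4) is at most $(2LC_1+(L+1)\sqrt d)\,r$. Taking $K$ at least this coefficient closes the induction.

Put $k_0=D-\min_ju_j$. By Lemma 3(a), every point of $Z_{i,k}$, including the output, is within $C\rho^{k-k_0}$ of $z_i^*$.

**Packet length.** We encode the cubes from coarse to fine, in the manner of Kolmogorov and Tikhomirov (1959). By the last bound, $\Gamma_{i,k}$ lies within $C\rho^{k-1-k_0}$ of the first cube of the previous packet, or of the origin if $k=1$. It is therefore covered by $O(1)$ dyadic cubes, known to the receivers, of side comparable to $\rho^{k-1-k_0}$.

Starting from these cubes, the sender uses $4^d$ bits per cube to indicate which children meet $\Gamma_{i,k}$, and recurses on those children. There are $O(\log(1/\rho))$ generations.

Apply Lemma 3(b) with $\delta_j=r\rho^{-\ell_{ij}}$. Since $\nabla f_i$ is Lipschitz, the generation $a$ steps above the finest has at most $C\mathcal N(2^ar)$ cubes. A change of variables gives
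$$\mathcal N(r)=\rho^{-\Phi_i(u)}\le\rho^{-\Lambda}.$$
The linking number in the definition of $\mathcal N$ is an integer that does not increase with $y$. Hence $\mathcal N(2^ar)\le\max\{1,2^{-a}\mathcal N(r)\}$.

Summing over generations and adding the load update gives $O(\rho^{-\Lambda}+\log(1/\rho))$ bits, which is $O(\rho^{-\Lambda})$ by (3). Each arc carries at most $m$ packets per round, so $B=C_0\rho^{-\Lambda}$ bits suffice. ∎

## Appendix D. Proof of Theorem 2

We hide a table of random gradient perturbations in each cost, at many scales. The coarse perturbations of all agents determine which fine ones matter. We show that, with sufficient probability, no agent discloses a relevant entry ahead of the schedule in (2).

The proof bounds the average error over a finite family of instances. We may therefore fix the seed and assume that the algorithm is deterministic.

### D.1 The instances

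Take $H,M,u,\mathcal I$ and $\mathcal B_i$ from Lemmas 1 and 2. Shift $u$ so that $q_j:=\lfloor u_j\rfloor\ge D+1$ for all $j$. Put $q=\max_jq_j$ and $\bar h=k+q$. Number the agents so that $u_j-q_j$ is nondecreasing.

We choose small constants $\gamma<1/4$, then $\eta$, then $c_0\le\gamma/4$, all independent of $B$ and $k$. Set
$$\rho=c_0B^{-1/\Lambda}.$$
*Symbols* are elements of $\{1/Q,2/Q,\dots,1\}^d$, and $N=Q^d$ is their number. The integer $Q$ is chosen last, so that $1/Q$ is below each of the finitely many interval lengths used later. A uniform symbol coordinate then lies in such an interval with probability at most twice its length.

A *slot* is a pair $v=(h,j)$ with *level* $1\le h\le\bar h$ and $j\in\mathcal I$. Its *deadline* is $h-q_j$, and its *scale* is $s_v=\rho^{h-q_j+u_j}$. Slots are ordered lexicographically, so scales do not increase along the order.

A slot of level 1 has the single *cell* $\mathbb R^d$. The cells of any other slot $v$ are the half-open cubes of side $s_v$, centered on $s_v\mathbb Z^d$, that meet the unit ball. The *table* $X_j$ assigns an independent uniform symbol to every cell of every slot of $j$. Agents outside $\mathcal I$ have an empty table.

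The tables define a *path*. Start at $\mathbf p=0\in\mathbb R^{md}$ and visit the slots in order. At $v=(h,j)$, let $p_v$ be the current block $j$ of $\mathbf p$, and let $\omega_v$ be the cell of $v$ containing it. Read the symbol $\xi_v=X_j(\omega_v)$ and update
$$\mathbf p\leftarrow\mathbf p-\eta s_vM_{\cdot j}\xi_v.$$
For small $\eta$, the total movement from slot $v$ onward is at most
$$2m\sqrt d\,\|M\|\eta s_v\le\gamma s_v/4.\tag{5}$$
In particular, the path stays in the unit ball. Call $v$ *central* if $h=1$, or if $p_v$ is at distance at least $\gamma s_v$ from the boundary of $\omega_v$.

We now define the costs. Fix a smooth function $\chi$, supported in $(-\frac12,\frac12)^d$ and equal to 1 on $[-\frac{1-\gamma}2,\frac{1-\gamma}2]^d$. A cube cell $\omega$ of agent $j$, with center $o$ and side $s$, has the bump
$$\psi_\omega(z)=\eta s\,\langle X_j(\omega),z-o\rangle\,\chi\big((z-o)/s\big).$$
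Its *plateau* is the concentric cube of side $(1-\gamma)s$. The level-1 cell of slot $v$ has $\psi_\omega(z)=\eta s_v\langle X_j(\omega),z\rangle$ and plateau $\mathbb R^d$.

Retain the level-1 cell, and retain any other cell if it lies in the plateau of a retained cell of the same agent's previous level. Set $b_j=0$ and
$$f_j(z)=\tfrac12z^\top H_jz+\sum_{\omega\text{ retained}}\psi_\omega(z).$$
On the support of a retained bump, all coarser retained bumps are affine. So at most one bump has nonzero Hessian at any point, and $\|\nabla^2f_j-H_j\|\le C_\gamma\eta$. Also $\|\nabla f_j(0)\|\le\eta\sqrt d$. Assumption 1 therefore holds for small $\eta$.

Suppose that all slots are central. By (5) and $\rho\le\gamma/4$, each cell $\omega_{(h+1,j)}$ lies in the plateau of $\omega_{(h,j)}$. Block $j$ of the endpoint $\mathbf p$ lies in all plateaus of the cells that agent $j$ reads. Hence
$$\nabla f_j(\mathbf p_j)=H_j\mathbf p_j+e_j,\qquad e_j=\sum_h\eta s_{(h,j)}\xi_{(h,j)}.$$
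Since $\mathbf p=-Me$, we conclude:
$$\text{if all slots are central, the path ends at }\mathbf z^*.\tag{6}$$

### D.2 Tracking what the messages disclose

We use the density-restoring partition of Göös et al. (2017), which Mao et al. (2025) applied to pointer chasing. Here it is given weights that double in every round. This keeps the bounds independent of the number of past rounds.

For a set $J$ of cells, let $w_t(J)=\sum_{\omega\in J}2^{t-\operatorname{level}(\omega)}$. A *state at time $t$* of an agent is a pair $(R,F)$. Here $R$ is a nonempty set of tables, all of which agree on the cells in $F$, and a uniform $X\in R$ satisfies
$$\Pr[X(J)=x]\le2^{w_t(J)}N^{-|J|}\quad\text{for all }x\text{ and all }J\text{ disjoint from }F.\tag{7}$$

**Lemma 4.** Let $(R,F)$ be a state at time $t-1$, let $\omega$ be a cell of level $t$, and let $g$ take at most $2^{mB}$ values on $R$. Then $R$ can be partitioned into states $(R',F\cup\{\omega\}\cup J)$ at time $t$, on each of which $g$ is constant, such that
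$$\mathbb E\,w_{t-1}(J)\le mB+2$$
when a part is drawn with probability $|R'|/|R|$.

*Proof.* Let $\iota=1$ if $\omega\notin F$, and $\iota=0$ otherwise. Split $R$ by the value of $(g,X(\omega))$ into at most $2^{mB}N^\iota$ pieces.

Exhaust each piece as follows, with $P$ denoting what remains of it. Choose an inclusion-maximal set $J$, disjoint from $F\cup\{\omega\}$, for which some $x$ satisfies
$$\Pr_P[X(J)=x]\ge2^{w_t(J)}N^{-|J|}.$$
The empty set has this property, so $J$ exists. Remove the part $R'=\{X\in P:X(J)=x\}$. Maximality of $J$ gives (7) for this part.

The choice of $J$, together with (7) for $R$, gives
$$|P|\,2^{w_t(J)}N^{-|J|}\le|R'|\le|R|\,2^{w_{t-1}(J)+1/2}N^{-|J|-\iota}.$$
As $w_t=2w_{t-1}$, it follows that $|P|/|R|\le2^{1/2-w_{t-1}(J)}N^{-\iota}$.

Within one piece, all parts with $w_{t-1}(J)\ge y$ lie in the remainder $P$ from which the first of them was removed. Summing over pieces gives $\Pr[w_{t-1}(J)\ge y]\le2^{mB+1/2-y}$. The mean is therefore at most $mB+\frac12+\frac1{\ln2}<mB+2$. ∎

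For $t\le0$, let $R_{j,t}$ contain all tables and let $F_{j,t}=\emptyset$. Perform *steps* $(t,j)$, for $1\le t\le\bar h$ and $j\in\mathcal V$, in lexicographic order.

The earlier steps determine the cell $\omega_{(t,j)}$ and the messages that $j$ received before round $t$. Its outgoing messages in round $t$ are then a function $g$ of $X_j$. Apply Lemma 4 by a fixed rule, and let the *outcome* $(R_{j,t},F_{j,t})$ be the part containing $X_j$. For $j\notin\mathcal I$, the step only sends the messages.

Each step restricts a single table. So, given the outcomes so far, the tables are independent and uniform on their current sets.

Call a slot $v=(h,j)$ *good* if it is central and $\omega_v\notin F_{j,h-q_j}$. Let $\mathsf G_v$ be the event that all slots before $v$ are good. Let $\mathsf G^t$ be the event that all slots of level at most $t$ are good; it is determined by the steps of rounds up to $t$. We will prove
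$$\Pr[\mathsf G_v,\ v\text{ not good}]\le\tfrac12\Pr[\mathsf G_v]\tag{8}$$
by induction on $v$, in the style of the Lovász local lemma.

Slots of level 1 are always good. Fix $v=(h,i)$ with $h\ge2$. The induction hypothesis gives
$$\Pr[\mathsf G^t]\le2^{m(h-t)}\Pr[\mathsf G_v]\qquad(t<h).\tag{9}$$

### D.3 The view of one agent

Fix an integer $t\le h-q_i$, and put $t_j=t-\tau_{ji}$. Call step $(t',j)$ *visible* if $t'\le t_j$. The *record* consists of the outcomes of the visible steps and the symbols read before $v$.

If $j'\to j$ is an arc, then $t_{j'}\ge t_j-1$. So the partition used in a visible step depends only on earlier entries of the record. Consequently, the tables that produce a given record form a product set. In this set, $X_j$ lies in $R_{j,t_j}$ and takes the recorded values in the cells read at levels above $t_j$.

Suppose that $n_j$ of these cells lie outside $F_{j,t_j}$. They have distinct levels above $t_j$, so their $w_{t_j}$-weight is below 1. By (7), the probability of the record is at most
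$$2^m\prod_j\frac{|R_{j,t_j}|}{|R_{j,0}|}\,N^{-n_j}.\tag{10}$$

Following the bit-fixing idea of Coretti et al. (2018), define a comparison experiment $\widetilde\Pr$ that proceeds in the same order. Each visible step draws a part with probability proportional to its size. At levels above $t_j$, agent $j$ reads from a new table. This table agrees with $R_{j,t_j}$ on $F_{j,t_j}$, and is independent and uniform elsewhere.

In this experiment, the probability of the record is exactly the product in (10). All steps of rounds up to $t-D$ are visible and have their original law. Thus
$$\Pr\le2^m\,\widetilde\Pr\ \text{ on records},\qquad\widetilde\Pr[\mathsf G^{t-D}]=\Pr[\mathsf G^{t-D}].\tag{11}$$

Consider the slots $(h',j)$ before $v$ with $h'>t$. Call such a slot *fresh* if its deadline is at least $t_j$, and *stale* otherwise. Stale slots have $t<h'<t+q$, so there are fewer than $mq$ of them. Let $\mathsf O$ be the event that every fresh slot $(h',j)$ is read outside $F_{j,t_j}$. Then $\mathsf G_v$ implies $\mathsf O$.

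In the comparison experiment, let $\mathcal H$ consist of the visible outcomes, the symbols read at levels up to $t$, and the entire new tables of the stale slots. Given $\mathcal H$, the entries of fresh slots outside the sets $F_{j,t_j}$ are still independent and uniform. Each value $x$ of the vector of fresh symbols determines the path up to $v$, including the cells read. Therefore
$$\widetilde\Pr[\mathsf O,\ \text{fresh symbols}=x\mid\mathcal H]\le N^{-\#\text{fresh slots}}.\tag{12}$$
To bound the conditional probability of an event within $\mathsf O$, we may thus treat the fresh symbols as independent and uniform. Each stale symbol is then a fixed function of the cell in which it is read.

### D.4 Proof of (8)

**The slot is not central.** Take $t=h-1-q$. All slots from $(h-1,i)$ up to, but excluding, $v$ are fresh. Consider coordinate $\alpha$ of $p_v$.

If $(M_{ii})_{\alpha\alpha}=0$, the corresponding row of $M\succeq0$ vanishes. The coordinate is then 0, midway between two grid boundaries.

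Otherwise, fix all fresh symbol coordinates except coordinate $\alpha$ of $\xi_{(h-1,i)}$, and call that coordinate $x$. Coordinate $\alpha$ of $p_v$ equals a constant minus $\mu x$, where
$$\mu=(M_{ii})_{\alpha\alpha}\,\eta s_v/\rho\ge s_v$$
for small $c_0$. It is within $\gamma s_v$ of a grid boundary only if $x$ lies in one of at most $3\mu/s_v$ intervals of length $2\gamma s_v/\mu$. This has probability at most $12\gamma$.

By (9), (11) and (12),
$$\Pr[\mathsf G_v,\ v\text{ not central}]\le12d\gamma\,2^{m(q+D+2)}\Pr[\mathsf G_v]\le\tfrac14\Pr[\mathsf G_v],\tag{13}$$
where the last inequality fixes $\gamma$.

**The cell is disclosed by its deadline.** In this case $\omega_v$ belongs to the set $J$ of some step $(t,i)$ with $1\le t\le h-q_i$. Fix $t$, and put $a=h-q_i-t\ge0$.

For each column in $\mathcal B_i$, say column $\alpha$ of $M_{ij}$, call coordinate $\alpha$ of the symbol of slot $(t_j+q_j,j)$ a *pivot*. This slot has level above $t$, deadline $t_j$ and scale
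$$\rho^{t_j+u_j}=s_v\,\rho^{-a-\ell_{ij}}>s_v.\tag{14}$$
So it precedes $v$ and is fresh.

Fix $\mathcal H$, a cell $\omega$ of $v$, and all fresh coordinates other than the pivots. Compare two values of the pivots for which all slots before $v$ are central and $\omega_v=\omega$. Multiply each symbol by $\eta$ times its scale. After this rescaling, let $\Delta$ be the Euclidean distance between the two pivot vectors. Let $E$ be the sum of the distances between corresponding stale symbols.

The two paths are never more than $\|M\|(\Delta+E)$ apart up to $v$. If the symbols of a stale slot $v'$ differ, they were read in different cells. Centrality then forces the paths to be at least $2\gamma s_{v'}$ apart at $v'$, while this slot contributes at most $\eta\sqrt d\,s_{v'}$ to $E$. Hence
$$E\le\frac{mq\,\eta\sqrt d\,\|M\|}{2\gamma}(\Delta+E).$$

Let $\sigma>0$ be the least singular value among the matrices with column sets $\mathcal B_j$, $j\in\mathcal I$. For small $\eta$, the last inequality gives $\|M\|E\le\sigma\Delta/2$. Both values of $p_v$ lie in $\omega$, so
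$$\sqrt d\,s_v\ge\sigma\Delta-\|M\|E\ge\sigma\Delta/2.$$
By (14), each pivot is therefore confined to an interval of length $2\sqrt d\,\rho^{a+\ell_{ij}}/(\sigma\eta)$.

There are between 1 and $d$ pivots, and their lags sum to $\Lambda$. By (12),
$$\widetilde\Pr[\mathsf O,\ \text{all slots before }v\text{ central},\ \omega_v=\omega\mid\mathcal H]\le C_2\,\rho^{\Lambda+a},\tag{15}$$
where $C_2$ depends on $\eta$ but not on $c_0$, $B$ or $k$.

Step $(t,i)$ is visible, so $\mathcal H$ determines its set $J$. By Lemma 4, given the rounds up to $t-D$, the expected number of level-$h$ cells in $J$ is at most $(mB+2)2^{h-t+1}$. Sum (15) over these cells, apply (9) and (11), and sum over $t$. Since $h-t\le a+q$,
$$\Pr[\mathsf G_v,\ \omega_v\in F_{i,h-q_i}]\le\sum_{a\ge0}2^m(mB+2)\,2^{a+q+1}\,C_2\rho^{\Lambda+a}\,2^{m(a+q+D)}\Pr[\mathsf G_v].$$
If $c_0\le2^{-m-2}$, the right side is at most $C_3B\rho^\Lambda\Pr[\mathsf G_v]=C_3c_0^\Lambda\Pr[\mathsf G_v]$, with $C_3$ independent of $c_0$, $B$ and $k$. Choose $c_0$ so that $C_3c_0^\Lambda\le1/4$. Together with (13), this proves (8).

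### D.5 The error

Let $\mathsf G=\mathsf G^{\bar h}$. By (8),
$$\Pr[\mathsf G]\ge2^{-m\bar h},\qquad\Pr[\mathsf G^k]\le2^{mq}\Pr[\mathsf G].$$
On $\mathsf G$, the path ends at $\mathbf z^*$, by (6).

Let $v=(\bar h,j)$ be the last slot. Since $\mathcal B_j\ne\emptyset$ and $M$ is symmetric, some block $M_{ij}$ with $i\ne j$ has an entry of absolute value $\mu_0>0$.

Condition on the outcomes of rounds up to $k$ and on all tables except $X_j$. This determines $z_{i,k}$ and whether $\mathsf G^k$ holds, and it leaves $X_j$ uniform on $R_{j,k}$. By (7), each continuation of the path is at most twice as likely as it would be if the entries outside $F_{j,k}$ were independent and uniform.

The deadline of $v$ is at least $k$, so $\omega_v\notin F_{j,k}$ on $\mathsf G$. Under the modified law, a symbol read in such a cell is uniform given the earlier path. Put $\epsilon=2^{-mq-4}$. For block $i$ of the endpoint to be within $\epsilon\mu_0\eta s_v$ of $z_{i,k}$, one coordinate of $\xi_v$ must lie in an interval of length $2\epsilon$, given the other coordinates. Hence
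$$\Pr\big[\mathsf G,\ \|z_{i,k}-z_i^*\|\le\epsilon\mu_0\eta s_v\big]\le8\epsilon\Pr[\mathsf G^k]\le\tfrac12\Pr[\mathsf G].$$
Finally, $s_v\ge\rho^{\bar h+1}$, and so
$$\mathbb E\|\mathbf z_k-\mathbf z^*\|\ge2^{-m\bar h-1}\epsilon\mu_0\eta\,\rho^{\bar h+1}\ge\big(cB^{-1/\Lambda}\big)^{k+q+1}$$
for a constant $c>0$. This holds for every seed, so some instance in the finite family satisfies the same bound in expectation over the seed. ∎
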